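\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\Mm}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\Zm}{\mathsf Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
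\newcommand{\cV}{\mathcal V}
\newcommand{\hP}{\widehat P}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hX}{\widehat\Xi}
\newcommand{\hN}{\widehat{\mathsf N}}
\newcommand{\hM}{\widehat{\mathsf M}}
\newcommand{\hH}{\widehat{\mathsf H}}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\tp}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Attainment Conditions for Uniformly Convex Recursive
Linear--Quadratic Control of Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon linear--quadratic (LQ) control of jump diffusions with bounded random coefficients, possibly indefinite weights and a cost defined by a linear backward stochastic differential equation (BSDE). A change of measure produces a nonrecursive cost, which is assumed uniformly convex. The recursive value is attained precisely when the transformed optimizer has finite energy under the physical measure, and we study when this is automatic. Let $D$ and $F$ be the control coefficients of the Brownian and jump noises, $\nu$ the jump intensity measure, and $\eta$ the jump coefficient of the generator. The value is attained at every initial pair if $|D|\int\eta^-|F|^2\dd\nu=0$ almost everywhere, in particular if $\eta\ge0$. For deterministic $D,F,\eta$, this condition is also necessary for attainment with all bounded uniformly convex weights. Sufficiency follows from a quantitative test whose constant cannot be increased. For every constant $\eta\in(-1,0)$, attainment fails in a scalar problem whose only random datum is a positive terminal weight. The results, including solvability of the recursive Riccati equation, allow bounded random generator coefficients, singular jump maps and infinite activity. The jump coefficients are assumed to have a bounded square-integrable envelope, and $1+\eta$ is bounded away from zero.
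\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic LQ theory produces feedback laws for systems driven by continuous noise and sudden shocks. When the cost is evaluated recursively through a BSDE \citep{DuffieEpstein1992,ElKarouiPengQuenez1997}, a linear generator acts as a discount factor together with a change of probability. The controller then optimizes under one measure, while control energy is spent under another. With random coefficients the optimal gain may be unbounded, and finite energy under the first measure need not mean finite energy under the second. This paper examines when the recursive problem has an optimal control.

For Brownian systems with random coefficients and nonrecursive costs, \citet{Tang2003,Tang2015} solves the stochastic Riccati equation under the standard positivity conditions. Indefinite control weights go back to \citet{ChenLiZhou1998}, and \citet{HuZhou2003,QianZhou2013} solve special indefinite Riccati equations. \citet{SunXiongYong2021} obtain solvability from uniform convexity. \citet{LuWangZhang2017} show that a solvable problem may have no optimal feedback in their class of gains.

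For recursive costs, \citet{LiYong2026} treat Brownian systems with deterministic coefficients and point out that the recursive and transformed problems have different control domains. \citet{MoonBasar2022} derive a Riccati equation for recursive control with jumps and random coefficients, and prove a verification theorem that presupposes its solvability.

For nonrecursive problems with finite jump activity, \citet{ZhangDongMeng2020} cover positive weights. \citet{DingWenXiongZhang2026} prove that uniform convexity gives a maximal regular Riccati solution, with no invertibility condition on the jump map. Only one probability measure occurs in these works.

The closest work is \citet{MaLiuMeng2026}, whose formulation we adopt. They assume finite activity, deterministic Brownian and jump aggregators $\beta,\eta$, an invertible uncontrolled jump map and transformed uniform convexity. They solve the recursive Riccati equation, identify its solution with the value kernel, and show that the value is attained if and only if the transformed optimizer has finite physical energy. They verify this last property when the gain is bounded, as it is for $D=0$, or when the optimizer is known to have a higher moment. They do not decide whether it can fail.

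The answer depends on the sign of $\eta$. Control-dependent Brownian noise permits large gains, and a large gain produces large controlled jumps. A change of jump intensity therefore alters the second moment of the state by a term quadratic in the gain. A change of Brownian drift contributes only a linear term. Where $\eta<0$, jumps are more frequent physically than the evaluation assumes, and the quadratic term has the unfavorable sign.

We prove three results under transformed uniform convexity and the bounds of Section~\ref{sec:setting}. First, the Riccati theorem of \citet{MaLiuMeng2026} holds with random aggregators, infinite activity and singular jump maps (Theorem~\ref{thm:riccati}). Second, the value is attained at every initial pair when an index $\mathfrak r$, which measures the control energy needed after underweighted jumps, is less than one (Theorem~\ref{thm:attain}). The index vanishes if
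\begin{equation}\label{eq:criterion}
|D_s|\int_{\Zm}\eta^-(s,e)\,|F(s,e)|^2\,\nu(\mathrm de)=0
\qquad \mathrm ds\otimes\mathrm d\Pp\text{-a.e.},
\end{equation}
where $\eta^-=\max(-\eta,0)$. Third, if $D,F,\eta$ are deterministic, then \eqref{eq:criterion} is necessary and sufficient for attainment with all bounded uniformly convex weights (Theorem~\ref{thm:exact}). Examples show that attainment can fail with positive weights, that the threshold one is optimal, and that Theorem~\ref{thm:attain} applies to optimizers with no higher moment. For random $D,F,\eta$ we prove sufficiency only.

The attainment results are the main contribution. The proof of the Riccati theorem follows the dynamic programming method of \citet{Tang2015}. It takes the cost reduction, the auxiliary-cost comparison and the energy estimate from \citet{MaLiuMeng2026}, and restarts flows between jumps as they and \citet{DingWenXiongZhang2026} do. The removal of jump-map invertibility at finite activity is due to the latter authors. Our use of Fefferman's inequality on short intervals is in the spirit of \citet{DelbaenTang2010}. The counterexamples use exit times of time-changed Brownian motion, a device familiar from \citet{Kazamaki1994} and \citet{LuWangZhang2017}. They also use the inverse of the effective control weight as an unknown, as in \citet{QianZhou2013}.

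Sections~\ref{sec:setting}--\ref{sec:recursive} set up the problem and reduce it to a nonrecursive one. Sections~\ref{sec:transformed}--\ref{sec:rsrej} solve the Riccati equations. Section~\ref{sec:attain} contains the attainment theorems and Section~\ref{sec:examples} the examples.

\section{The model and the two probability measures}\label{sec:setting}

\subsection{State dynamics and weights}

Fix $0<T<\infty$. On a complete probability space $(\Omega,\cF,\Pp)$, let $W$ be a scalar Brownian motion and $\mu$ an independent Poisson random measure on $[0,T]\times\Zm$ with intensity $\mathrm ds\,\nu(\mathrm de)$. The space $\Zm$ is standard Borel and $\nu$ is $\sigma$-finite. The compensated measure is $\tmu$, and $(\cF_s)$ is the augmented filtration of $(W,\mu)$. Localizing sequences are understood to equal $T$ eventually.

Almost surely, distinct atoms of $\mu$ occur at distinct times, and a given predictable time carries no atom. A predictable set is $\mathrm ds\otimes\mathrm d\Pp\otimes\nu$-null exactly when it almost surely contains no atom. We call this last fact the \emph{compensation rule}.

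We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Conditional expectation under $\Mm$ given $\cF_\sigma$ is $\E^{\Mm}_\sigma$. The letter $K$ denotes a deterministic constant that may change from line to line.

Fix a bounded Borel function $\rho\ge0$ in $L^2(\nu)$. For $\eps>0$ put
\[
\Zm_\eps=\{\rho>\eps\},\qquad
\varpi(\eps)=\int_{\Zm\setminus\Zm_\eps}\rho^2\dd\nu .
\]
Then $\nu(\Zm_\eps)<\infty$, and $\varpi(\eps)\to0$ as $\eps\downarrow0$.

The state $X\in\R^n$ and the predictable control $u\in\R^m$ satisfy
\begin{equation}\label{eq:state}
\mathrm dX=(AX_-+Bu)\dd s+(CX_-+Du)\dd W
+\int_{\Zm}(EX_-+Fu)\,\tmu(\mathrm ds,\mathrm de),\qquad X_t=\xi,
\end{equation}
where $t$ is deterministic. The terminal weight is $G$, and the running cost is
\[
\ell(s,x,u)=x^\tp Q_sx+2u^\tp S_sx+u^\tp R_su .
\]

\begin{assumption}\label{ass:state}
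The matrices $A,B,C,D$ are bounded predictable processes, and $E,F$ are predictable fields with $|E(s,e)|+|F(s,e)|\le\rho(e)$.
\end{assumption}

\begin{assumption}\label{ass:weights}
The weights $Q,S,R$ are bounded and predictable, $G$ is bounded and $\cF_T$-measurable, and $Q,R,G$ are symmetric.
\end{assumption}

\subsection{The aggregators and the transformed measure}

\begin{assumption}\label{ass:agg}
The scalar processes $a,\beta$ are bounded and predictable. The scalar predictable field $\eta$ satisfies $|\eta(s,e)|\le\rho(e)$ and $1+\eta\ge\eps_\eta$ for a constant $\eps_\eta>0$.
\end{assumption}

For finite $\nu$ one may take $\rho$ constant, so the model of \citet{MaLiuMeng2026} is included. Let $\mathcal E$ be the stochastic exponential of $\int\beta\dd W+\iint\eta\dd\tmu$, and set
\[
\mathrm d\Qq=\mathcal E_T\dd\Pp,\qquad
W^\circ=W-\int_0^\cdot\beta\dd s,\qquad
\nu^\circ=(1+\eta)\nu,\qquad
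\tmu^\circ=\mu-\nu^\circ\dd s .
\]
The measure $\nu^\circ$ depends on $(s,\omega)$ and is uniformly comparable with $\nu$. We also write $\nu^{\Pp}=\nu$ and $\nu^{\Qq}=\nu^\circ$. Let $\mathcal L$ be the class of predictable pairs $(Z,U)$ such that
\[
\int_0^T\Big(|Z|^2+\int_{\Zm}\big(|U|^2\wedge|U|\big)\dd\nu\Big)\dd s<\infty\quad\text{a.s.}
\]

\begin{lemma}\label{lem:measure}
Under Assumption~\ref{ass:agg}, $\Qq$ is a probability equivalent to $\Pp$. Under $\Qq$, $W^\circ$ is a Brownian motion and $\mu$ has compensator $\nu^\circ\dd s$. For $(Z,U)\in\mathcal L$,
\begin{equation}\label{eq:substitution}
\int Z\dd W^\circ+\iint U\dd\tmu^\circ
=\int Z\dd W+\iint U\dd\tmu-\int\Big(\beta Z+\int_{\Zm}\eta U\dd\nu\Big)\dd s .
\end{equation}
The stochastic integrals on the left and right are local martingales under $\Qq$ and $\Pp$, respectively. Every $\Qq$-local martingale starting at zero equals the left side for a unique pair in $\mathcal L$.
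\end{lemma}

\begin{proof}
The standard estimate for linear equations makes $\mathcal E$ a square-integrable martingale. It is strictly positive because $1+\eta>0$. The assertions on $W^\circ$ and $\nu^\circ$ are Girsanov's theorem.

The class $\mathcal L$ is the natural class of local integrands for a time-continuous compensator \citep[Theorem~II.1.33]{JacodShiryaev2003}. It is the same under both measures, since $\nu$ and $\nu^\circ$ are comparable. Splitting $U$ at $|U|=1$ shows that $\iint|\eta U|\dd\nu\dd s<\infty$. Identity \eqref{eq:substitution} is immediate if $U$ vanishes outside a mark set of finite measure. Exhausting $\Zm$ by such sets gives the general case, with convergence in probability.

Choose a Borel injection $\iota:\Zm\to(0,1)$ belonging to $L^2(\nu)$. The L\'evy process $(W,\iint\iota\dd\tmu)$ generates the filtration. Hence every $\Pp$-local martingale is a constant plus a Brownian integral and a compensated jump integral. This representation property is preserved by an equivalent change of measure \citep[Theorems~III.4.34 and III.5.24]{JacodShiryaev2003}. Uniqueness follows from the continuous quadratic variation and the compensation rule.
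\end{proof}

By localization, \eqref{eq:state} has a unique solution whenever $\int_t^T|u|^2\dd s<\infty$ almost surely. By \eqref{eq:substitution}, the same process solves \eqref{eq:state} with $(A,B,W,\tmu)$ replaced by $(A^\circ,B^\circ,W^\circ,\tmu^\circ)$, where
\[
A^\circ=A+\beta C+\int_{\Zm}\eta E\dd\nu,\qquad
B^\circ=B+\beta D+\int_{\Zm}\eta F\dd\nu
\]
are bounded. For $\Mm\in\{\Pp,\Qq\}$ and stopping times $t\le\sigma\le\sigma'\le T$, the Doob and Gronwall inequalities give
\begin{equation}\label{eq:state-est}
\E^{\Mm}_\sigma\sup_{\sigma\le s\le\sigma'}|X_s|^2
\le K\Big(|X_\sigma|^2+\E^{\Mm}_\sigma\int_\sigma^{\sigma'}|u|^2\dd s\Big).
\end{equation}
A bounded predictable feedback $\Theta^0$ can be absorbed into the coefficients. Thus \eqref{eq:state-est} also holds with $u+\Theta^0X_-$ in place of $u$ on the right, with $K$ depending on the bound for $\Theta^0$.

\section{Recursive evaluation and reduction to an LQ problem}\label{sec:recursive}

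Let $\cU_{\Mm}[t,T]$ be the space of predictable controls with $\E^{\Mm}\int_t^T|u|^2\dd s<\infty$. The admissible initial states and controls are
\[
\cX_t=L^2(\cF_t,\Pp;\R^n)\cap L^2(\cF_t,\Qq;\R^n),\qquad
\cU[t,T]=\cU_{\Pp}[t,T]\cap\cU_{\Qq}[t,T].
\]
Put $\kappa_s=\exp\int_0^sa\dd r$, and define
\[
(\widehat Q,\widehat S,\widehat R,\widehat\ell\,)=\kappa\,(Q,S,R,\ell),\qquad \widehat G=\kappa_TG .
\]
Along a state--control pair we abbreviate $\ell(s,X_s,u_s)$ to $\ell$. The recursive cost is $J^{\rm r}(t,\xi;u)=Y_t$, where
\begin{equation}\label{eq:BSDE}
\mathrm dY=-\Big(aY+\beta Z+\int_{\Zm}\eta U\dd\nu+\ell\Big)\dd s
+Z\dd W+\int_{\Zm}U\,\tmu(\mathrm ds,\mathrm de),\qquad Y_T=X_T^\tp GX_T .
\end{equation}
A solution is required to have $(Z,U)\in\mathcal L$ and $\kappa Y+\int_t^\cdot\widehat\ell\dd s$ of class $(D)$ under $\Qq$. For finite $\nu$ this is the solution class of \citet{MaLiuMeng2026}.

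For $\xi\in L^2(\cF_t,\Qq;\R^n)$ and $u\in\cU_{\Qq}[t,T]$, the transformed cost is
\[
\widehat J(t,\xi;u)=\E^{\Qq}_t\Big[X_T^\tp\widehat GX_T+\int_t^T\widehat\ell\dd s\Big].
\]
The two values are
\[
V^{\rm r}(t,\xi)=\essinf_{u\in\cU[t,T]}J^{\rm r}(t,\xi;u),\qquad
\widehat V(t,\xi)=\essinf_{u\in\cU_{\Qq}[t,T]}\widehat J(t,\xi;u).
\]
We say that the value is \emph{attained} at $(t,\xi)$ if $J^{\rm r}(t,\xi;u)=V^{\rm r}(t,\xi)$ almost surely for some $u\in\cU[t,T]$.

\begin{proposition}\label{prop:reduction}
Let Assumptions~\ref{ass:state}--\ref{ass:agg} hold, $\xi\in\cX_t$ and $u\in\cU[t,T]$. Then \eqref{eq:BSDE} has a unique solution, and
\[
J^{\rm r}(t,\xi;u)=\kappa_t^{-1}\widehat J(t,\xi;u),\qquad
V^{\rm r}(t,\xi)=\kappa_t^{-1}\widehat V(t,\xi).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:state-est}, $\zeta=X_T^\tp\widehat GX_T+\int_t^T\widehat\ell\dd s$ belongs to $L^1(\Qq)$. By the product rule and \eqref{eq:substitution}, equation \eqref{eq:BSDE} says that $\kappa Y+\int_t^\cdot\widehat\ell\dd s$ is a $\Qq$-local martingale with integrands $(\kappa Z,\kappa U)$ and terminal value $\zeta$. The class $(D)$ condition forces this process to be $\E^{\Qq}_\cdot\zeta$. Lemma~\ref{lem:measure} now gives existence, uniqueness and the first identity.

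For $u\in\cU_{\Qq}[t,T]$, the controls $u\1_{\{|u|\le j\}}$ lie in $\cU[t,T]$ and converge to $u$ in $\cU_{\Qq}[t,T]$. By \eqref{eq:state-est}, their transformed costs converge in $L^1(\Qq)$. Hence $\kappa_tV^{\rm r}(t,\xi)\le\widehat J(t,\xi;u)$ for all such $u$. The inclusion $\cU\subset\cU_{\Qq}$ gives the opposite inequality between the values.
\end{proof}

\section{The transformed value kernel and its Riccati equation}\label{sec:transformed}

Assumptions~\ref{ass:state}--\ref{ass:agg} are in force throughout this section. The next assumption is used only where stated.

\begin{assumption}\label{ass:UC}
There is $\delta>0$ such that $\widehat J(0,0;u)\ge\delta\,\E^{\Qq}\int_0^T|u|^2\dd s$ for all $u\in\cU_{\Qq}[0,T]$.
\end{assumption}

Applying this to $\1_{\mathcal O}\1_{(t,T]}u$ with $\mathcal O\in\cF_t$ gives the conditional form
$\widehat J(t,0;u)\ge\delta\,\E_t^{\Qq}\int_t^T|u|^2\dd s$.

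For a triple $(P,\Lambda,\Xi)$ of symmetric matrices, define
\begin{equation}\label{eq:NMH}
\begin{aligned}
\mathsf N&=R+D^\tp P_-D+\int_{\Zm}F^\tp(P_-+\Xi)F\dd\nu^\circ,\\
\mathsf M&=S^\tp+P_-B^\circ+\Lambda D+C^\tp P_-D
+\int_{\Zm}\big[\Xi F+E^\tp(P_-+\Xi)F\big]\dd\nu^\circ,\\
\mathsf H&=Q+(A^\circ)^\tp P_-+P_-A^\circ+\Lambda C+C^\tp\Lambda+C^\tp P_-C\\
&\qquad+\int_{\Zm}\big[\Xi E+E^\tp\Xi+E^\tp(P_-+\Xi)E\big]\dd\nu^\circ .
\end{aligned}
\end{equation}
The same formulas with $(\hP,\hL,\hX)$ and the transformed weights define $\hN,\hM,\hH$. The transformed Riccati equation is
\begin{equation}\label{eq:SREJ}
\mathrm d\hP=\big(\hM\hN^{-1}\hM^\tp-\hH\big)\dd s+\hL\dd W^\circ
+\int_{\Zm}\hX\,\tmu^\circ(\mathrm ds,\mathrm de),\qquad \hP_T=\widehat G .
\end{equation}

\begin{definition}\label{def:regular}
A symmetric solution of \eqref{eq:SREJ} is \emph{regular} if $\hP$ is bounded, adapted and c\`adl\`ag, $\int_0^T(|\hL|^2+\|\hX\|_\nu^2)\dd s<\infty$ almost surely, and $\hN\succeq cI_m$ almost everywhere for a constant $c>0$. Its \emph{gain} is $\Theta=\hN^{-1}\hM^\tp$.
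\end{definition}

\begin{lemma}\label{lem:ito}
Let $\hP$ be a symmetric $\Qq$-semimartingale with $\|\hP\|\le K_P$ and canonical decomposition
\[
\mathrm d\hP=\mathrm d\cA+\hL\dd W^\circ+\int_{\Zm}\hX\,\tmu^\circ(\mathrm ds,\mathrm de).
\]
Then $\hP_{s-}+\hX(s,e)=\hP_s$ at the atoms of $\mu$, and $\int_0^T\|\hX\|_\nu^2\dd s<\infty$ almost surely. Almost everywhere,
\begin{equation}\label{eq:growth}
\|\hP_-+\hX\|\le K_P,\qquad |\hN|\le K,\qquad
|\hM|+|\hH|\le K\big(1+|\hL|+\|\hX\|_\nu\big).
\end{equation}
For a state--control pair, the predictable finite-variation part of
$\cB=X^\tp\hP X+\int_t^\cdot\widehat\ell\dd s$ under $\Qq$ has differential
\begin{equation}\label{eq:FV}
X_-^\tp(\mathrm d\cA)X_-+\big(X_-^\tp\hH X_-+2X_-^\tp\hM u+u^\tp\hN u\big)\dd s .
\end{equation}
\end{lemma}

\begin{proof}
The predictable process $\cA$ does not jump at atoms. This proves the first assertion, and the compensation rule gives the first bound in \eqref{eq:growth}. Thus $\hX$ is bounded, and membership in $\mathcal L$ gives its square integrability. The other bounds follow from Cauchy--Schwarz and $\rho\in L^2(\nu)$.

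Apply It\^o's formula to $(P,x)\mapsto x^\tp Px$. With $\Gamma=EX_-+Fu$, the second-order remainder at an atom is
\[
\Gamma^\tp(\hP_-+\hX)\Gamma+2X_-^\tp\hX\Gamma ,
\]
which is pathwise $\nu^\circ\dd s$-integrable. The state does not jump when $\cA$ does. Compensating the remainder and adding the drift and Brownian covariation terms gives \eqref{eq:FV}.
\end{proof}

\begin{lemma}\label{lem:regular}
For each regular solution there is $K$ such that, for $\Mm\in\{\Pp,\Qq\}$ and all stopping times $\sigma\le T$,
\begin{equation}\label{eq:BMO}
\E^{\Mm}_\sigma\int_\sigma^T\big(|\hL|^2+\|\hX\|_\nu^2+|\Theta|^2\big)\dd s\le K .
\end{equation}
For $\xi\in L^2(\cF_t,\Qq;\R^n)$, $u\in\cU_{\Qq}[t,T]$ and $w=u+\Theta X_-$,
\begin{equation}\label{eq:squares}
\widehat J(t,\xi;u)=\xi^\tp\hP_t\xi+\E_t^{\Qq}\int_t^Tw^\tp\hN w\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathscr Y=\hP+(K_P+1)I_n\succeq I_n$. Under either measure, the drift of $\mathscr Y$ is $\hM\hN^{-1}\hM^\tp\succeq0$ plus a term bounded by $K(1+|\hL|+\|\hX\|_\nu)$. The trace of a product of nonnegative matrices is nonnegative. Hence the $\Mm$-drift of $|\mathscr Y|^2$ is at least
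\[
|\hL|^2+\int_{\Zm}|\hX|^2\dd\nu^{\Mm}-K\big(1+|\hL|+\|\hX\|_\nu\big)
\ge c'\big(|\hL|^2+\|\hX\|_\nu^2\big)-K
\]
for some $c'>0$. Since $\mathscr Y$ is bounded, localization and monotone convergence bound the first two terms of \eqref{eq:BMO}. The third follows from \eqref{eq:growth}.

By \eqref{eq:SREJ}, expression \eqref{eq:FV} equals $w^\tp\hN w\dd s$. Also $\sup_s|\cB_s|\in L^1(\Qq)$. Localize and take conditional expectations. Dominated convergence for $\cB$ and monotone convergence for the integral give \eqref{eq:squares}.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $\Theta$ be predictable with $\int_0^T|\Theta|^2\dd s<\infty$ almost surely. Let $\Phi^r$ be the fundamental matrix of \eqref{eq:state} with $u=-\Theta X_-$ and $\Phi^r_r=I_n$. Almost surely, for every $s\in(0,T]$ there is a rational $r<s$ such that $\Phi^r_{s-}$ is invertible.
\end{lemma}

\begin{proof}
We have $\mathrm d\Phi^r=(\mathrm d\mathcal G)\Phi^r_-$ for a matrix semimartingale $\mathcal G$ that does not depend on $r$. Remove its finitely many jumps of norm greater than $1/2$, and call the result $\mathcal G^0$. Let $\Phi^{0,r}$ be the corresponding fundamental matrix, and put
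\[
\mathcal G^1=-\mathcal G^0+[\mathcal G^0,\mathcal G^0]^c
+\sum(\Delta\mathcal G^0)^2(I_n+\Delta\mathcal G^0)^{-1}.
\]
Then $\mathcal G^1+\mathcal G^0+[\mathcal G^1,\mathcal G^0]=0$. By the product rule, the solution of $\mathrm d\Upsilon=\Upsilon_-\dd\mathcal G^1$, $\Upsilon_r=I_n$, satisfies $\Upsilon\Phi^{0,r}=I_n$. The same identity holds for left limits. Given $s$, choose a rational $r<s$ with no removed jump in $(r,s)$. Then $\Phi^r_{s-}=\Phi^{0,r}_{s-}$.
\end{proof}

\begin{proposition}\label{prop:transformed}
Under Assumptions~\ref{ass:state}--\ref{ass:UC}, equation \eqref{eq:SREJ} has a regular solution with $\hN\succeq\delta I_m$ and $\widehat V(t,\xi)=\xi^\tp\hP_t\xi$. For each $\xi\in L^2(\cF_t,\Qq;\R^n)$, the transformed problem has a unique optimizer $u^{t,\xi}$. With $X$ its state, $u^{t,\xi}=-\Theta X_-$ and
\begin{equation}\label{eq:Q-energy}
\E^{\Qq}_s\int_s^T|u^{t,\xi}|^2\dd r\le K_0|X_s|^2,\qquad t\le s\le T,
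\end{equation}
where $K_0$ does not depend on $(t,\xi,s)$.
\end{proposition}

\begin{proof}
All expectations in this proof are under $\Qq$.

\emph{Step 1: optimizers and dynamic programming.}
The functional $u\mapsto\E\widehat J(t,\xi;u)$ is continuous, quadratic and uniformly convex. It has a unique minimizer $u^{t,\xi}$, which is linear and continuous in $\xi$. Pasting controls on $\cF_t$-events shows that $u^{t,\xi}$ minimizes the conditional cost, and that $u^{t,\1_{\mathcal O}\xi}=\1_{\mathcal O}u^{t,\xi}$ for $\mathcal O\in\cF_t$. Comparison with the zero control gives
\[
\delta\,\E_t\int_t^T|u^{t,\xi}|^2\dd s
\le K|\xi|\Big(\E_t\int_t^T|u^{t,\xi}|^2\dd s\Big)^{1/2}.
\]
This proves \eqref{eq:Q-energy} at $s=t$, and hence $|\widehat V(t,\xi)|\le K_P|\xi|^2$ for a constant $K_P$. Polarization gives a symmetric $\cF_t$-measurable matrix $\hP_t$ with $\|\hP_t\|\le K_P$ and $\widehat V(t,\xi)=\xi^\tp\hP_t\xi$. The identity holds first for constant $\xi$, then for simple $\xi$, and then by continuity for all $\xi$.

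Any control may be continued optimally from a deterministic time. Thus $\cB=X^\tp\hP X+\int_t^\cdot\widehat\ell\dd s$ is a submartingale for every $u\in\cU_{\Qq}[t,T]$. For the optimizer it has constant mean and is a martingale. The restriction of $u^{t,\xi}$ to $[s,T]$ is therefore optimal from $(s,X_s)$, which gives \eqref{eq:Q-energy}.

\emph{Step 2: the kernel is a semimartingale.}
Fix $s<s'$, and put
\[
h=s'-s,\qquad \mathsf a=\E_s\hP_{s'}-\hP_s,\qquad
\mathsf v=\big(\E_s|\hP_{s'}-\E_s\hP_{s'}|^2\big)^{1/2}.
\]
The uncontrolled transition matrix $\Phi$ from $s$ to $s'$ satisfies $|\E_s\Phi-I_n|+\E_s|\Phi-I_n|^2\le Kh$. Step~1 gives $\hP_s\preceq\E_s[\Phi^\tp\hP_{s'}\Phi]+KhI_n$. Expanding the product and using Cauchy--Schwarz, we obtain
\[
\mathsf a+\mathsf bI_n\succeq0,\qquad \mathsf b=K\big(h+\sqrt h\,\mathsf v\big).
\]
With $\mathscr Y=\hP+(K_P+1)I_n\succeq I_n$, it follows that
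\[
\tr(\mathscr Y_s\mathsf a)\ge\tr(\mathsf a+\mathsf bI_n)-\mathsf b\tr\mathscr Y_s
\ge|\mathsf a|-K\mathsf b .
\]
Therefore
\[
\E_s|\mathscr Y_{s'}|^2-|\mathscr Y_s|^2
=\mathsf v^2+|\mathsf a|^2+2\tr(\mathscr Y_s\mathsf a)\ge2|\mathsf a|-Kh .
\]
Summation gives $\sum_i\E|\E_{s_i}\hP_{s_{i+1}}-\hP_{s_i}|\le K$ for every partition of $[0,T]$.

This bound and boundedness of $\hP$ are all that Doob's upcrossing argument needs. Thus $\hP$ has one-sided limits along the rationals. The martingale property along the optimizer from $(s,x)$ gives $\E_s\hP_{s'}\to\hP_s$ in $L^1$ as $s'\downarrow s$. The right limit is $\cF_s$-measurable, so it equals $\hP_s$ almost surely. Hence $\hP$ has a c\`adl\`ag modification of bounded mean variation. Such a process is a quasimartingale and therefore a semimartingale \citep[Section~III.4]{Protter2005}. Lemma~\ref{lem:ito} applies, and $\hP_T=\widehat G$.

\emph{Step 3: signs of the finite-variation part.}
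Write the pathwise Lebesgue decomposition as $\mathrm d\cA=\Psi\dd s+\Psi^\perp\dd\varsigma$, with $\varsigma$ a nonnegative singular measure on $(0,T]$. Put
\[
\mathcal D_s(x,v)=x^\tp(\Psi+\hH)x+2x^\tp\hM v+v^\tp\hN v .
\]
By Step~1, the measure \eqref{eq:FV} is nonnegative, and so are its two mutually singular parts. Apply this to the countably many pairs with rational initial time $r$, rational initial vector $x$ and rational constant control $v$. Their states are $\Phi^rx$ plus a linear function of $v$, where $\Phi^r$ is the uncontrolled flow. Continuity in $(x,v)$ and Lemma~\ref{lem:flow} with zero gain give, almost surely,
\[
\mathcal D_s\ge0\ \text{ on }\R^n\times\R^m\ \text{ for a.e. }s,\qquad
\Psi^\perp\succeq0\quad\varsigma\text{-a.e.}
\]
In particular $\hN\succeq0$.

\emph{Step 4: uniform positivity.}
For $0<\epsilon<\delta$, Steps~1--3 apply with $\widehat R-\epsilon I_m$ in place of $\widehat R$. They give a kernel $\hP^\epsilon\preceq\hP$ with $\hN^\epsilon\succeq0$. The order holds at all times by right-continuity, and so it holds for left limits. The compensation rule gives $\hP^\epsilon_-+\hX^\epsilon\preceq\hP_-+\hX$ almost everywhere. By \eqref{eq:NMH}, $\hN\succeq\hN^\epsilon+\epsilon I_m$. Letting $\epsilon\uparrow\delta$ along a sequence gives $\hN\succeq\delta I_m$.

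\emph{Step 5: identification.}
Set $\Theta=\hN^{-1}\hM^\tp$ and $\mathcal R=\Psi+\hH-\hM\Theta$. By Lemma~\ref{lem:ito}, $\Theta$ is pathwise square integrable. We have
\[
\mathcal D_s(x,v)=x^\tp\mathcal Rx+(v+\Theta x)^\tp\hN(v+\Theta x),
\]
so $\mathcal R\succeq0$. Along every optimal pair the measure \eqref{eq:FV} vanishes. Hence $u=-\Theta X_-$ and $\mathcal RX_-=0$ almost everywhere, and $\Psi^\perp X_-=0$ $\varsigma$-almost everywhere. The optimal states started from the unit vectors at a rational time are thus the columns of the closed-loop fundamental matrix. Lemma~\ref{lem:flow} yields $\mathcal R=0$ and $\Psi^\perp=0$, which is \eqref{eq:SREJ}.
\end{proof}

\section{The recursive Riccati equation}\label{sec:rsrej}

Under the physical measure the Riccati equation reads
\begin{equation}\label{eq:RSREJ}
\begin{aligned}
\mathrm dP={}&-\Big(\mathsf H+aP_-+\beta\Lambda+\int_{\Zm}\eta\Xi\dd\nu
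-\mathsf M\mathsf N^{-1}\mathsf M^\tp\Big)\dd s\\
&+\Lambda\dd W+\int_{\Zm}\Xi\,\tmu(\mathrm ds,\mathrm de),\qquad P_T=G .
\end{aligned}
\end{equation}
Regular solutions and their gains are defined as in Definition~\ref{def:regular}, without hats.

\begin{theorem}\label{thm:riccati}
Let Assumptions~\ref{ass:state}--\ref{ass:UC} hold.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:RSREJ} has a regular solution with $\mathsf N\succeq\delta e^{-\|a\|_\infty T}I_m$ and
$V^{\rm r}(t,\xi)=\xi^\tp P_t\xi$ for all $\xi\in\cX_t$. Its drift is $\mathrm ds\otimes\mathrm d\Pp$-integrable, and
$\E^{\Pp}_\sigma\int_\sigma^T(|\Lambda|^2+\|\Xi\|_\nu^2)\dd s\le K$ for all stopping times $\sigma\le T$.
\item[(ii)] This solution is maximal among regular solutions. It is the only one whose closed-loop control belongs to $\cU_{\Qq}[t,T]$ for every $(t,x)\in[0,T)\times\R^n$.
\item[(iii)] For $\xi\in\cX_t$, the value is attained at $(t,\xi)$ if and only if $u^{t,\xi}\in\cU_{\Pp}[t,T]$. In that case the unique optimal control is $u^{t,\xi}=-\mathsf N^{-1}\mathsf M^\tp X_-$.
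\end{enumerate}
\end{theorem}

\begin{proof}
The substitution $(\hP,\hL,\hX)=\kappa(P,\Lambda,\Xi)$ gives $(\hN,\hM,\hH)=\kappa(\mathsf N,\mathsf M,\mathsf H)$. By the product rule and \eqref{eq:substitution}, it is a bijection between the regular solutions of \eqref{eq:RSREJ} and \eqref{eq:SREJ}, and it preserves the gain. Part~(i) follows from Propositions~\ref{prop:reduction} and~\ref{prop:transformed}, together with \eqref{eq:growth} and \eqref{eq:BMO}.

For any regular solution $\hP'$, identity \eqref{eq:squares} gives $x^\tp\hP'_tx\le\widehat V(t,x)$. Equality holds if its closed-loop control lies in $\cU_{\Qq}[t,T]$. Right-continuity and uniqueness of the canonical decomposition prove~(ii).

By Proposition~\ref{prop:reduction}, a control in $\cU[t,T]$ is recursively optimal exactly when it minimizes $\widehat J$ over $\cU_{\Qq}[t,T]$. That minimizer is unique, which proves~(iii).
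\end{proof}

\section{Attainment of the recursive value}\label{sec:attain}

\subsection{A quantitative sufficient condition}

Let Assumptions~\ref{ass:state}--\ref{ass:UC} hold. For a transformed optimal pair $(X,u)$ starting from $(t,\xi)$, let $\cY$ be the c\`adl\`ag version of the remaining energy,
\[
\cY_s=\E^{\Qq}_s\int_s^T|u|^2\dd r .
\]
By \eqref{eq:Q-energy} and right-continuity, $0\le\cY\le K_0|X|^2$ at all times. Let $\mathfrak c\in[0,K_0]$ be the least constant such that, for each such pair, almost surely
\begin{equation}\label{eq:c-def}
\cY_s\le\mathfrak c\,|X_s|^2\qquad\text{at every atom time }s>t .
\end{equation}
Define the index
\begin{equation}\label{eq:index}
\mathfrak r=\mathfrak c\,\esssup_{(s,\omega)}\
\1_{\{D_s\ne0\}}\Big\|\int_{\Zm}\eta^-F^\tp F\dd\nu\Big\| .
\end{equation}

\begin{theorem}\label{thm:attain}
Let Assumptions~\ref{ass:state}--\ref{ass:UC} hold and suppose that $\mathfrak r<1$. This is the case, in particular, under \eqref{eq:criterion}. Then for every $t<T$ and $\xi\in\cX_t$ the recursive problem has the unique optimal control $u=-\Theta X_-$, and
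\begin{equation}\label{eq:P-energy}
\E^{\Pp}_t\Big[\sup_{t\le s\le T}|X_s|^2+\int_t^T|u|^2\dd s\Big]\le K|\xi|^2,
\end{equation}
with $K$ independent of $(t,\xi)$.
\end{theorem}

\begin{proof}
Let $(X,u)$ be the transformed optimal pair. By Theorem~\ref{thm:riccati}(iii), it suffices to prove \eqref{eq:P-energy}. We use two parameters $\eps,h\in(0,1)$. Constants $K$ depend on neither, and constants $K_\eps$ do not depend on $h$.

\emph{Step 1: the physical drift of the remaining energy.}
Let $(Z,U)\in\mathcal L$ represent the $\Qq$-martingale $\cY+\int_t^\cdot|u|^2\dd s$. Put
\[
g^1=\beta Z+\int_{\Zm\setminus\Zm_\eps}\eta U\dd\nu,\qquad
g^2=\int_{\Zm_\eps}\eta U\dd\nu .
\]
Fix a deterministic interval $[r,r']\subset[t,T]$ of length at most $h$, and suppose that $\mathsf x=\E^{\Pp}|X_r|^2$ is finite. By \eqref{eq:substitution},
\begin{equation}\label{eq:Y-P}
\cY_s+\int_r^s|u|^2\dd q=\cY_r+M_s-\int_r^s(g^1+g^2)\dd q,
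\end{equation}
where $M=\int_r^\cdot Z\dd W+\int_r^\cdot\!\int U\dd\tmu$ is a $\Pp$-local martingale. Let $\sigma\in[r,r']$ be a stopping time for which
\[
\mathsf e=\E^{\Pp}\int_r^\sigma|u|^2\dd s,\qquad
\mathsf m=\E^{\Pp}\sup_{r\le s\le\sigma}|M_s|
\]
are finite. There are such times increasing to $r'$. By \eqref{eq:state-est},
\begin{equation}\label{eq:supX}
\E^{\Pp}\sup_{r\le s\le\sigma}\big(|X_s|^2+\cY_s\big)\le K(\mathsf x+\mathsf e).
\end{equation}

\emph{Step 2: marks in $\Zm_\eps$.}
At an atom, $\cY=\cY_-+U$ and $X=(I_n+E)X_-+Fu$. By \eqref{eq:c-def} and the compensation rule, almost everywhere
\[
0\le\cY_-+U\le\mathfrak c\,|(I_n+E)X_-+Fu|^2
\le(1+\eps)\,\mathfrak c\,|Fu|^2+K_\eps|X_-|^2 .
\]
Also $-\eta U\le\eta^-(\cY_-+U)+|\eta|\cY_-$. Since $\nu(\Zm_\eps)<\infty$, integration gives
\begin{align}
|g^2|&\le K|u|^2+K_\eps|X_-|^2,\label{eq:g2-abs}\\
-g^2&\le(1+\eps)\,\mathfrak r\,|u|^2+K\1_{\{D=0\}}|u|^2+K_\eps|X_-|^2 .\label{eq:g2-sign}
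\end{align}

\emph{Step 3: Brownian noise and the remaining marks.}
We use the following combination of the Fefferman and Davis inequalities \citep[Chapter~VII]{DellacherieMeyer1982}. Let $M,L$ be local martingales starting at zero, and suppose that $\E_\tau([L]_T-[L]_{\tau-})\le c^2$ for all stopping times $\tau$. Then
\[
\E\int|\mathrm d[M,L]|\le Kc\,\E\sup_s|M_s|
\]
with a universal constant $K$. Take the $\Pp$-martingale $L$ with integrands $\beta\1_{(r,r']}$ and $\eta\1_{(r,r']}\1_{\Zm\setminus\Zm_\eps}$. Its jumps are bounded by $\eps$ and $\langle L\rangle_T\le Kh$, so we may take $c=K(\eps+\sqrt h)$. On $[r,r']$, the compensator of $[M,L]$ is $\int g^1\dd s$. Hence
\begin{equation}\label{eq:g1}
\E^{\Pp}\int_r^\sigma|g^1|\dd s\le K(\eps+\sqrt h)\,\mathsf m .
\end{equation}
Solve \eqref{eq:Y-P} for $M$ and use \eqref{eq:supX}, \eqref{eq:g2-abs} and \eqref{eq:g1}. This gives
\[
\mathsf m\le K(\eps+\sqrt h)\,\mathsf m+(K+K_\eps h)(\mathsf x+\mathsf e).
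\]
Take $\eps$ small and then $h$ small, so that $K(\eps+\sqrt h)\le1/2$ and $K_\eps h\le1$. We obtain
\begin{equation}\label{eq:m-bound}
\mathsf m\le K(\mathsf x+\mathsf e).
\end{equation}

\emph{Step 4: the set $\{D=0\}$.}
On this set, every term of $\hM$ except $\int\hX F\dd\nu^\circ$ is bounded. Splitting that integral at $\Zm_\eps$ gives
\[
\1_{\{D=0\}}|\Theta|^2\le K_\eps+K\varpi(\eps)\|\hX\|_\nu^2 .
\]
Put $\overline X_s=\sup_{r\le q\le s\wedge\sigma}|X_q|^2$ and $\mathcal J_s=\int_s^T\|\hX\|_\nu^2\dd q$. By \eqref{eq:BMO}, the optional projection of $\mathcal J$ under $\Pp$ is at most $K$. Since $\overline X$ is adapted and increasing, integration by parts yields
\[
\E^{\Pp}\int_r^\sigma|X|^2\|\hX\|_\nu^2\dd s
\le\E^{\Pp}\Big[\overline X_r\mathcal J_r+\int_{(r,T]}\mathcal J\dd\overline X\Big]
\le K\,\E^{\Pp}\overline X_T .
\]
Using $u=-\Theta X_-$ and \eqref{eq:supX}, we conclude that
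\begin{equation}\label{eq:Dzero}
\E^{\Pp}\int_r^\sigma\1_{\{D=0\}}|u|^2\dd s
\le\big(K\varpi(\eps)+K_\eps h\big)(\mathsf x+\mathsf e).
\end{equation}

\emph{Step 5: absorption.}
Take expectations in \eqref{eq:Y-P} at $\sigma$. We have $\E^{\Pp}M_\sigma=0$ and $\cY_\sigma\ge0$. Estimates \eqref{eq:g2-sign}--\eqref{eq:Dzero} give
\[
\mathsf e\le K_0\mathsf x+(1+\eps)\,\mathfrak r\,\mathsf e
+\big[K(\eps+\varpi(\eps))+K_\eps\sqrt h\,\big](\mathsf x+\mathsf e).
\]
Since $\mathfrak r<1$, we can fix $\eps$ and then $h$ so that the total coefficient of $\mathsf e$ on the right is less than one. This choice does not depend on $t,\xi,r,\sigma$. With these parameters fixed, $\mathsf e\le K\mathsf x$. Letting $\sigma\uparrow r'$ and using \eqref{eq:state-est}, we get
\[
\E^{\Pp}\Big[\sup_{r\le s\le r'}|X_s|^2+\int_r^{r'}|u|^2\dd s\Big]\le K\,\E^{\Pp}|X_r|^2 .
\]
Iteration over at most $\lceil T/h\rceil$ intervals, beginning at $r=t$, proves \eqref{eq:P-energy} in expectation. Replacing $\xi$ by $\1_{\mathcal O}\xi$ with $\mathcal O\in\cF_t$ gives the conditional bound.
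\end{proof}

\begin{remark}
Condition \eqref{eq:criterion} holds if $\eta\ge0$, if there are no jumps, or if the control never enters the Brownian and jump terms at the same time. No knowledge of $\mathfrak c$ is needed in these cases. If $\widehat G\succeq0$ and $\widehat\ell(s,x,u)\ge\delta|u|^2$, then $\delta\cY\le X^\tp\hP X$. In that case $\mathfrak c\le K_P/\delta$, and $K_P$ can be bounded by the cost of the zero control.
\end{remark}

\subsection{A feedback with finite transformed and infinite physical energy}

In this subsection, Assumptions~\ref{ass:state} and~\ref{ass:agg} hold and $D,F,\eta$ are deterministic. The construction uses an auxiliary process $z$, which runs until it leaves an interval and is reset at underweighted jumps. Each reset starts a new round of control. The expected energies of successive rounds will decay under $\Qq$ and grow under $\Pp$.

Fix a Borel set $\cI\subset[0,T]$ of positive measure and a vector $k\in\R^n$. Fix also a bounded Borel function $v:[0,T]\to\R^m$ that vanishes off $\cI$ and satisfies $k^\tp D_sv_s=1$ on $\cI$. For numbers $0<\underline z<1<\overline z$ and $\eps>0$, put
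\[
f=k^\tp Fv,\qquad
\psi(z)=\frac{(z-\underline z)(\overline z-z)}{z^2},\qquad
\gamma=\psi(1),
\]
\[
c^{\Mm}(s,z)=-1+\gamma\int_{\Zm_\eps\cap\{\eta<0\}}f^2\dd\nu^{\Mm}
+\psi(z)\int_{\Zm\setminus\Zm_\eps}f^2\dd\nu^{\Mm}.
\]
We assume that, for constants $\theta_0,\theta_1>0$,
\begin{equation}\label{eq:separation}
c^{\Qq}\le-\theta_0,\qquad c^{\Pp}\ge\theta_1
\qquad\text{on }\cI\times[\underline z,\overline z].
\end{equation}

Call an interval $[t_0,t_1]\subset[0,T]$ with $t_0<t_1$ a \emph{window} if $\Leb(\cI\cap(s,t_1))>0$ for all $s\in[t_0,t_1)$. Taking for $t_1$ the essential supremum of $\cI$ gives arbitrarily short windows. For a window, define
\[
\lambda_s=\Leb\big(\cI\cap(s,t_1)\big)^{-1/2}\quad\text{on }\cI\cap(t_0,t_1),
\qquad\lambda_s=0\quad\text{elsewhere}.
\]
Then $\lambda$ is locally bounded on $[0,t_1)$, $\int\lambda\dd s<\infty$ and $\int\lambda^2\dd s=\infty$.

Let $b(s,z)$ be Borel and continuously differentiable in $z$, with
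\begin{equation}\label{eq:b-bound}
|b|+|\partial_zb|\le K_1(1+\lambda_s)\qquad\text{for }z\in[\underline z,\overline z].
\end{equation}
Set $z=1$ on $[0,t_0]$. After $t_0$, between atoms with marks in $\Zm_\eps$, let
\[
\mathrm dz=b(s,z)\dd s+\lambda\dd W^\circ .
\]
At such an atom $(s,e)$, let $z$ jump to
\[
z^+(s,e)=\begin{cases}1,&\eta(s,e)<0,\\ \overline z,&\eta(s,e)\ge0.\end{cases}
\]
The process is stopped at its first visit $\tau$ to $\{\underline z,\overline z\}$. We have $\tau<t_1$ almost surely. Indeed, there are finitely many jumps and the drift is integrable, while $\int\lambda\dd W^\circ$ is almost surely unbounded on $[t_0,t_1)$. Put $\chi=\1_{(t_0,\tau]}$.

\begin{lemma}\label{lem:test}
Assume \eqref{eq:separation}. Fix $K_1$ and $0<\vartheta<\min(\theta_0,\theta_1,\gamma|k|^2)$. There is $h_0>0$ such that the following holds for every window of length at most $h_0$ and every $b$ satisfying \eqref{eq:b-bound}. Suppose that, for some weights satisfying Assumption~\ref{ass:weights}, equation \eqref{eq:SREJ} has a regular solution with gain
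\begin{equation}\label{eq:test-gain}
\Theta=-\chi\lambda z_-^{-1}vk^\tp+\Theta^0,\qquad |\Theta^0|\le K_1 .
\end{equation}
Then these weights satisfy Assumption~\ref{ass:UC}, and the recursive value is not attained at $(t_0,k)$.
\end{lemma}

\begin{proof}
For a state--control pair put
\[
y=k^\tp X,\qquad \alpha=\chi\lambda y_-/z_-,\qquad w=u+\Theta X_-,\qquad
\varrho=|X_-|+|w|,\qquad \cV=\psi(z)y^2 .
\]
Thus $u+\Theta^0X_-=\alpha v+w$ and $\cV\ge0$. Moreover $\cV=0$ on $[\tau,T]$, and $\alpha=0$ outside $\cI\cap(t_0,\tau]$.

\emph{Step 1: the drift of $\cV$.}
The constants in this step do not depend on the window or on the weights. Under either measure $\Mm$, the process $y$ has drift $O(|\alpha|+\varrho)$. Its Brownian and jump coefficients are
\[
\Sigma=\alpha+O(\varrho),\qquad j(e)=\alpha f(e)+O(\rho(e)\varrho).
\]
Between its jumps, $z$ has drift $O(1+\lambda)$. Evaluate $y$, $z$, $\psi$ and the derivatives of $\psi$ at left limits. By It\^o's formula, the $\Mm$-drift of $\cV$ on $(t_0,\tau]$ is
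\[
\begin{aligned}
&\psi'y^2\,O(1+\lambda)+2\psi y\,O(|\alpha|+\varrho)
+\tfrac12\psi''\lambda^2y^2+2\psi'\lambda y\Sigma+\psi\Sigma^2\\
&\quad+\psi\int_{\Zm\setminus\Zm_\eps}j^2\dd\nu^{\Mm}
+\int_{\Zm_\eps}\big[\psi(z^+)(y+j)^2-\psi y^2-2\psi yj\big]\dd\nu^{\Mm}.
\end{aligned}
\]
Here $\lambda y=z\alpha$, $\psi(z^+)=\gamma\1_{\{\eta<0\}}$, and
\[
\tfrac12z^2\psi''+2z\psi'+\psi=\tfrac12(z^2\psi)''=-1 .
\]
Since $\nu(\Zm_\eps)<\infty$ and $\rho\in L^2(\nu)$, the drift on the whole window is
\[
c^{\Mm}(s,z_-)\,\alpha^2+O\big((|\alpha|+\varrho)\varrho\big).
\]
The remainder is at most $\frac\vartheta2\alpha^2+K_\vartheta(|X_-|^2+|w|^2)$ in absolute value.

Let $t_0\le\sigma\le\sigma'\le t_1$ be stopping times such that
\[
\E^{\Mm}\Big[|X_\sigma|^2+\int_\sigma^{\sigma'}(\alpha^2+|w|^2)\dd s\Big]<\infty .
\]
By \eqref{eq:state-est}, with $\Theta^0$ absorbed into the coefficients,
\[
\E^{\Mm}_\sigma\int_\sigma^{\sigma'}|X|^2\dd s
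\le Kh_0\Big(|X_\sigma|^2+\E^{\Mm}_\sigma\int_\sigma^{\sigma'}(\alpha^2+|w|^2)\dd s\Big).
\]
On $[\sigma,\sigma']$, the supremum of $\cV$ and the integral of its absolute drift are $\Mm$-integrable. Its local martingale part is therefore a martingale there. For small $h_0$ we obtain
\begin{equation}\label{eq:master}
\begin{aligned}
&\Big|\E^{\Mm}_\sigma\cV_{\sigma'}-\cV_\sigma
-\E^{\Mm}_\sigma\int_\sigma^{\sigma'}c^{\Mm}\alpha^2\dd s\Big|\\
&\qquad\le\vartheta\Big(|X_\sigma|^2+\E^{\Mm}_\sigma\int_\sigma^{\sigma'}\alpha^2\dd s\Big)
+K_\vartheta\,\E^{\Mm}_\sigma\int_\sigma^{\sigma'}|w|^2\dd s .
\end{aligned}
\end{equation}

\emph{Step 2: uniform convexity.}
Suppose that $X_\sigma$ and $w$ are square integrable under $\Qq$. Apply \eqref{eq:master} with $\sigma'$ the first time $\int_\sigma^\cdot\alpha^2\dd s$ reaches a given level, capped at $t_1$. Use $\cV\ge0$ and \eqref{eq:separation}, and let the level tend to infinity. This gives
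\begin{equation}\label{eq:Q-stable}
(\theta_0-\vartheta)\,\E^{\Qq}_\sigma\int_\sigma^{t_1}\alpha^2\dd s
\le\cV_\sigma+\vartheta|X_\sigma|^2+K_\vartheta\,\E^{\Qq}_\sigma\int_\sigma^{t_1}|w|^2\dd s .
\end{equation}
Now take $u\in\cU_{\Qq}[0,T]$ and $X_0=0$. By \eqref{eq:squares}, $\mathsf w=\E^{\Qq}\int_0^T|w|^2\dd s$ satisfies $c\,\mathsf w\le\widehat J(0,0;u)<\infty$. Since $\alpha=0$ up to $t_0$, the state estimate gives $\E^{\Qq}|X_{t_0}|^2\le K\mathsf w$. Then \eqref{eq:Q-stable} gives $\E^{\Qq}\int_0^T\alpha^2\dd s\le K\mathsf w$. A second use of the state estimate yields
\[
\E^{\Qq}\int_0^T|u|^2\dd s\le K\mathsf w\le K\widehat J(0,0;u),
\]
which is Assumption~\ref{ass:UC}.

\emph{Step 3: nonattainment.}
Let $(X,u)$ be the closed-loop pair from $(t_0,k)$, so that $w=0$. By \eqref{eq:Q-stable} and \eqref{eq:state-est}, $u\in\cU_{\Qq}[t_0,T]$. By \eqref{eq:squares}, it is the transformed optimizer.

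Suppose that $u\in\cU_{\Pp}[t_0,T]$. Then $\alpha=k^\tp D(u+\Theta^0X_-)$ is square integrable under $\Pp$, so \eqref{eq:master} applies under $\Pp$ on the whole window. We have $\cV_{t_0}=\gamma|k|^4$ and $\cV_{t_1}=0$. Hence
\[
0\ge\gamma|k|^4-\vartheta|k|^2+(\theta_1-\vartheta)\,\E^{\Pp}\int_{t_0}^{t_1}\alpha^2\dd s>0,
\]
a contradiction. By Theorem~\ref{thm:riccati}(iii), the value is not attained.
\end{proof}

\subsection{The exact criterion}

\begin{theorem}\label{thm:exact}
Fix a state equation and aggregators satisfying Assumptions~\ref{ass:state} and~\ref{ass:agg}. Suppose that $D,F,\eta$ are deterministic; $A,B,C,E,a,\beta$ may be random. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For all weights satisfying Assumptions~\ref{ass:weights} and~\ref{ass:UC}, the recursive value is attained at every $(t,\xi)$ with $t<T$ and $\xi\in\cX_t$.
\item[(b)] $|D_s|\int_{\Zm}\eta^-(s,e)|F(s,e)|^2\,\nu(\mathrm de)=0$ for almost every $s\in[0,T]$.
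\end{enumerate}
If (b) fails, then for suitable such weights attainment fails at a deterministic initial pair.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:attain} shows that (b) implies (a). Suppose that (b) fails.

\emph{Step 1: choice of the parameters.}
Let $s$ be a time at which the product in (b) is positive. Both
\[
(k,\bar v)\mapsto k^\tp D_s\bar v
\qquad\text{and}\qquad
(k,\bar v)\mapsto\int_{\Zm}\eta^-(k^\tp F\bar v)^2\dd\nu
\]
are nonzero polynomials, so both are nonzero at some rational point. For that point put $v_s=\bar v/(k^\tp D_s\bar v)$ and $f=k^\tp Fv_s$. Then
\[
\int_{\{\eta<0\}}f^2\dd\nu-\int_{\{\eta<0\}}f^2\dd\nu^\circ=\int_{\Zm}\eta^-f^2\dd\nu>0 .
\]
Hence there are rational $\gamma,\theta>0$ such that
\[
|k^\tp D_s\bar v|\ge\theta,\qquad
\gamma\int_{\{\eta<0\}}f^2\dd\nu^\circ\le1-2\theta,\qquad
\gamma\int_{\{\eta<0\}}f^2\dd\nu\ge1+2\theta .
\]
By countability, one quadruple $(k,\bar v,\gamma,\theta)$ works on a Borel set $\cI$ of positive measure. Set $v=0$ off $\cI$. Choose $\underline z=1/2$ and $\overline z=1+2\gamma$, so that $\psi(1)=\gamma$. Since $|f|\le K\rho$, for small $\eps$ we have
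\[
\Big(\max_{[\underline z,\overline z]}\psi\Big)\int_{\Zm\setminus\Zm_\eps}f^2\,(\mathrm d\nu+\mathrm d\nu^\circ)\le\theta
\qquad\text{on }\cI .
\]
Thus \eqref{eq:separation} holds with $\theta_0=\theta_1=\theta$. Take $b=0$ and a window short enough for Lemma~\ref{lem:test}.

\emph{Step 2: construction of the weights.}
Define
\[
\hL=-\chi\lambda z_-^{-2}kk^\tp,\qquad
\hX=\chi\1_{\Zm_\eps}\Big(\frac1{z^+}-\frac1{z_-}\Big)kk^\tp,\qquad
\hP_s=\frac{kk^\tp}{z_s}-\int_0^s(\hL C+C^\tp\hL)\dd r .
\]
The process $\hP$ is bounded because $\int\lambda\dd s<\infty$. The process $\hL$ is pathwise square integrable because $\tau<t_1$. The field $\hX$ is bounded and vanishes off $\Zm_\eps$. By It\^o's formula, $\hP$ has martingale integrands $(\hL,\hX)$ and $\Qq$-drift
\begin{equation}\label{eq:built-drift}
\chi\lambda^2z_-^{-3}kk^\tp+\int_{\Zm}\hX\dd\nu^\circ-\hL C-C^\tp\hL .
\end{equation}

Put $g=D^\tp k$ and
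\[
\mathsf N^0=gg^\tp+(I_m-vg^\tp)^\tp(I_m-vg^\tp).
\]
On $\cI$ we have $g^\tp v=1$, and so $\mathsf N^0v=g$. The inequality $|x|\le|x-vg^\tp x|+|v||g^\tp x|$ gives $\mathsf N^0\succeq(1+|v|^2)^{-1}I_m$.

The weights enter \eqref{eq:NMH} additively. We may therefore define $\widehat R,\widehat S,\widehat Q,\widehat G$ by requiring
\[
\hN=z_-^{-1}\mathsf N^0,\qquad \hM=\hL D,\qquad
\hH=\hL C+C^\tp\hL-\int_{\Zm}\hX\dd\nu^\circ,\qquad \widehat G=\hP_T .
\]
All terms containing $\hL$ cancel from these relations, and the other terms are bounded. Dividing the running weights by $\kappa$ and the terminal weight by $\kappa_T$ gives weights that satisfy Assumption~\ref{ass:weights}. Since $\lambda$ vanishes off $\cI$,
\[
\Theta=\hN^{-1}\hM^\tp=-\chi\lambda z_-^{-1}vk^\tp,\qquad
\hM\Theta=\chi\lambda^2z_-^{-3}kk^\tp .
\]
Thus \eqref{eq:built-drift} equals $\hM\Theta-\hH$. The triple is a regular solution of \eqref{eq:SREJ}, and its gain has the form \eqref{eq:test-gain} with $\Theta^0=0$. By Lemma~\ref{lem:test}, Assumption~\ref{ass:UC} holds and the value is not attained at $(t_0,k)$.
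\end{proof}

\begin{corollary}\label{cor:sign}
Fix aggregators satisfying Assumption~\ref{ass:agg}, with $\eta$ deterministic. The recursive value is attained at every admissible initial pair, for all systems and weights satisfying Assumptions~\ref{ass:state}, \ref{ass:weights} and~\ref{ass:UC}, if and only if $\eta\ge0$ $\mathrm ds\otimes\nu$-almost everywhere.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:attain}. For necessity, apply Theorem~\ref{thm:exact} with $n=m=1$, $A=B=C=E=0$, $D=1$ and $F=\rho$. Here $\rho>0$ wherever $\eta<0$.
\end{proof}

\section{Examples}\label{sec:examples}

Let $N$ be a Poisson process with unit rate under $\Pp$, and consider the scalar system
\begin{equation}\label{eq:scalar}
\mathrm dX=u\dd W+u\,(\mathrm dN-\mathrm ds).
\end{equation}
Take $a=\beta=0$ and a constant $\eta\in(-1,0)$. Then $\kappa=1$, $B^\circ=\eta$, and $N$ has rate $p=1+\eta$ under $\Qq$. The activity is finite, the aggregators are deterministic and $E=0$, so the model lies within the setting of \citet{MaLiuMeng2026}.

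In the construction of Section~\ref{sec:attain} we take $\rho=1$, $\eps=1/2$, $\cI=[0,T]$, $k=v=1$ and a window $[0,h]$. Then $\lambda_s=(h-s)^{-1/2}$ on $(0,h)$, $c^{\Qq}=p\gamma-1$ and $c^{\Pp}=\gamma-1$. Condition \eqref{eq:separation} becomes $1<\gamma<1/p$.

\subsection{Nonattainment with positive weights}

\begin{example}\label{ex:positive}
For every $T>0$ and $\eta\in(-1,0)$ there is a terminal weight $G$, bounded between two positive constants, with the following property. For system \eqref{eq:scalar} with $Q=S=0$ and $R=1$, the recursive value is not attained at $(0,1)$.

Multiplying all weights by a positive constant does not change the optimizers. It therefore suffices to construct $G$ for one constant $R>0$. Choose $\overline z\in(2,1+1/p)$, and then choose $\underline z>0$ so small that $\gamma=(1-\underline z)(\overline z-1)>1$. Then $p\gamma<1$. Choose
\[
\frac{p}{1+p}<r_0<\frac1{\overline z},\qquad R=r_0-p(1-r_0)>0 .
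\]
In this model $\mathsf H=0$, and \eqref{eq:SREJ} reads
\begin{equation}\label{eq:scalar-riccati}
\begin{gathered}
\mathrm dP=\frac{\mathsf M^2}{\mathsf N}\dd s+\Lambda\dd W+\Xi\,(\mathrm dN-p\dd s),\\
\mathsf N=R+P_-+p(P_-+\Xi),\qquad \mathsf M=\eta P_-+\Lambda+p\,\Xi .
\end{gathered}
\end{equation}
Construct $z$ with the drift
\[
b(s,z)=2\lambda_szq(z)-z^3q(z)^2+pz(z-1),\qquad q(z)=p-\eta r_0-\frac1z .
\]
Up to time $\tau$, put
\[
P=\frac1z-r_0,\qquad \Lambda=-\frac{\lambda}{z_-^2},\qquad \Xi=1-\frac1{z_-}.
\]
Then $\mathsf N=1/z_-$ and $\mathsf M=\Lambda+q(z_-)$. The jumps of $P$ equal $\Xi$. Between jumps, its drift is
\[
\frac{\lambda^2}{z^3}-\frac{b}{z^2}=z(\Lambda+q)^2-p\,\Xi,
\]
as \eqref{eq:scalar-riccati} requires. After $\tau$, put $\Lambda=\Xi=0$ and solve forward
\[
\dot P=\frac{\eta^2P^2}{R+(1+p)P}.
\]
Since $0\le\dot P\le P$, the variable $G=P_T$ lies between $1/\overline z-r_0>0$ and $e^T/\underline z$.

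We have obtained a regular solution with gain \eqref{eq:test-gain}. Here $\Theta^0=z_-q(z_-)$ up to $\tau$, and $\Theta^0=\eta P/(R+(1+p)P)$ afterwards. One constant $K_1$, independent of $h$, works in \eqref{eq:b-bound} and \eqref{eq:test-gain}. Lemma~\ref{lem:test} proves the claim for small $h$.

With these weights, the formula for $\widehat J$ assigns infinite cost to every control outside $\cU_{\Qq}[0,T]$. Enlarging the domain to all of $\cU_{\Pp}[0,T]$ therefore does not restore attainment.
\end{example}

\subsection{Optimality of the threshold}

\begin{example}\label{ex:threshold}
For every $\epsilon>0$ there are bounded uniformly convex weights for \eqref{eq:scalar} such that $\mathfrak r<1+\epsilon$ and the value is not attained at $(0,1)$.

Take $\gamma\in(1,1/p)$ and the weights built in Step~2 of the proof of Theorem~\ref{thm:exact}, on a sufficiently short window $[0,h]$. Along every optimal pair, $w=0$ and $u=\alpha$. At an atom time $\sigma$, either $z_\sigma=1$ or $z$ has been stopped, so $\cV_\sigma\le\gamma X_\sigma^2$. Also $u=0$ after $h$. Inequality \eqref{eq:Q-stable} with $\theta_0=1-p\gamma$ gives
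\[
\mathfrak r=(1-p)\,\mathfrak c\le\frac{(1-p)(\gamma+\vartheta)}{1-p\gamma-\vartheta}.
\]
The right side is less than $1+\epsilon$ if $\gamma$ is close to one and $\vartheta$ is small. Hence the threshold in Theorem~\ref{thm:attain} cannot be replaced by a larger constant.
\end{example}

\subsection{Attainment without higher moments}

\begin{example}\label{ex:moments}
Let $u$ be the transformed optimizer from $(0,1)$ in Example~\ref{ex:positive}, and put $H=\int_0^Tu^2\dd s$. The density $\mathrm d\Pp/\mathrm d\Qq=p^{-N_T}e^{(p-1)T}$ has all moments under $\Qq$, while $\E^{\Pp}H=\infty$. By H\"older's inequality, $\E^{\Qq}H^{1+\epsilon}=\infty$ for every $\epsilon>0$.

Now keep the weights and the pathwise equation \eqref{eq:scalar}, but let $N$ have physical rate $p/2$ and take $\eta=1$. In the notation of \eqref{eq:state}, this means $B=p/2-1$. The rate under $\Qq$ is again $p$, so the transformed problem is unchanged. Its gain is unbounded, and its optimal energy from $(0,1)$ has no $\Qq$-moment of order greater than one. Neither the bounded-gain test nor the higher-moment test of \citet{MaLiuMeng2026} applies there. Since $\eta>0$, Theorem~\ref{thm:attain} gives attainment at every admissible initial pair.
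\end{example}

\section{Conclusion}\label{sec:conclusion}

Under the stated bounds, transformed uniform convexity gives a regular solution of the recursive Riccati equation, also with random aggregators and infinite activity. It does not by itself give an optimal control. Attainment can fail only if the control acts simultaneously on the Brownian noise and on jumps that the generator underweights. For deterministic $D,F,\eta$, every such system has bounded uniformly convex weights for which attainment fails. An exact criterion for random $D,F,\eta$ is not obtained here, and for an individual problem the test $\mathfrak r<1$ is only shown to be sufficient.

\end{document}
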